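\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\J}{\mathbf{J}}
\begin{document}

\title{Rademacher Complexity on Distribution Mixture:\\ A Proof Using One Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem with which Zhang and LeCun justify universum prescription. The theorem bounds the Rademacher complexity of a supervised problem by that of a mixture of labeled and unlabeled data. Our proof consists of one exchange of a supremum with a finite average, followed by the binomial tail bound. It also removes a factor \(2-p\) and the restriction \(p \leq 0.5\), where \(p\) is the probability of drawing an unlabeled sample. A variant of the argument gives the optimal leading constant.
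\end{abstract}

\section{Introduction}

A sample from a mixture contains a sample from each of its components, so a function family that cannot fit noise on the mixture should not be able to fit noise on a large component. \citet[theorem 2]{ZL17} made this precise in their study of universum prescription, a method that trains a classifier to reject unlabeled data. In this paper we prove their theorem by a shorter route, with a smaller constant and a weaker hypothesis.

The idea is to build the mixture sample out of a labeled one. Attach a random sign to each labeled point. Keep each signed point with probability \(1-p\), and otherwise replace it by an unlabeled point \emph{with a fresh sign}. The fresh signs average to zero, so the new Rademacher sum averages to exactly \(1-p\) times the old one. Including some of the old signs in the same average shortens the old sum to any length we wish.

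The closest earlier work is the original proof, which is the only one known to us. It establishes subadditivity of Rademacher averages and, by induction, their monotonicity in the sample size. It then expands the complexity as a binomial sum, splits that sum into three parts and estimates each separately. The average described above replaces all of these steps. We retain the last step of Zhang and LeCun, which controls the number of labeled samples by the inequality of \citet{H63}.

Averaging out auxiliary randomness inside a convex function is a classical device. It gives the lower bound for Rademacher sums with random multipliers (\citealp[section 4.2]{LT91}; \citealp[section 2.9]{VW96}), and it is used with Bernoulli selectors in decoupling \citep{V11}. Our contribution is to arrange it so that the distribution and the sample size change in a single step. No result from these works is assumed.

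Other comparisons of complexity across distributions are known. In smoothed online learning, \citet{HRS21} and \citet{BDGR22} embed an entire sample, with high probability, into a larger sample from a dominating distribution, at the price of logarithmic oversampling. Our argument needs only the probability that each single point is kept. \citet{VGM25} bound the complexity of a mixture by that of a component plus an additive term, which is the opposite direction to ours. \citet{XK26} bound the excess risk of training on rebalanced data using the complexity of a mixture.

\section{The Joint Problem}

Let \(\D\) and \(\UU\) be the distributions of labeled and unlabeled examples on a space \(\mathcal{X}\), where an example includes its true or prescribed label. For \(0 \leq p < 1\), write
\begin{equation}
  \J = (1-p)\D + p\UU .
\end{equation}
We work under two assumptions.
\begin{enumerate}
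\item (Sampling assumption) Each of \(m\) independent samples comes from \(\D\) with probability \(1-p\) and from \(\UU\) otherwise. The number \(n\) of supervised samples is thus binomial with parameters \(m\) and \(1-p\).
\item (Function assumption) \(\F\) is a non-empty family of real functions on \(\mathcal{X}\), and the suprema below are measurable.
\end{enumerate}
The second assumption serves only to make the complexities well defined. The functions need not be bounded, and the suprema need not be attained.

\section{Rademacher Complexity Bound}

We recall Rademacher complexity \citep{BM03} in the normalization of \citet{ZL17}. Throughout, a sign is a random variable uniform on \(\{-1,1\}\).

\begin{definition}[Empirical Rademacher complexity]
  For \(S = (x_1, \dots, x_k) \in \mathcal{X}^k\) and independent signs \(\eta_1, \dots, \eta_k\), put
  \begin{equation}
    \hat{\Rad}_S(\F) = \underset{\boldsymbol{\eta}}{\E} \left[ \sup_{f \in \F} \frac{1}{k} \sum_{i=1}^{k} \eta_i f(x_i) \right].
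  \end{equation}
\end{definition}

\begin{definition}[Rademacher complexity]
  For a distribution \(\mathbf{P}\) on \(\mathcal{X}\) and \(k \geq 1\), put
  \begin{equation}
    \Rad_k(\F, \mathbf{P}) = \underset{S \sim \mathbf{P}^k}{\E} \left[ \hat{\Rad}_S(\F) \right].
  \end{equation}
\end{definition}

The sum has mean zero for each fixed \(f\), so both quantities lie in \([0, \infty]\). The main result is the following.

\begin{theorem}[Supervised complexity bounded by joint complexity]
  \label{thm:main}
  Let \(0 \leq p < 1\), \(0 < \delta < 1\) and \(\epsilon = \sqrt{\log(1/\delta)/(2m)}\), and suppose that \(1-p-\epsilon > 0\). With probability at least \(1-\delta\), we have \(n \geq 1\) and
  \begin{equation}
    \label{eq:main}
    \Rad_n(\F, \D) \leq \frac{1}{(1-p)(1-p-\epsilon)} \, \Rad_m(\F, (1-p)\D + p\UU).
  \end{equation}
\end{theorem}

The complete proof is in the supplemental material. Theorem 2 of \citet{ZL17} is this statement for \(p \leq 0.5\), with numerator \(2-p\) in place of \(1\). Since \(2-p \geq 1\) and the complexities are non-negative, theorem \ref{thm:main} implies it at full strength.

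\section{Effect of the Mixture Parameter}

Theorem \ref{thm:main} shows that there is no threshold at \(p = 0.5\). One may still ask how the best constant depends on \(p\). The construction in the introduction discards each labeled point with probability \(p\), even when the joint sample has room for it in another position. Avoiding this waste gives the answer.

\begin{theorem}[Optimal leading constant]
  \label{thm:opt}
  Under the hypotheses of theorem \ref{thm:main}, with probability at least \(1-\delta\), we have \(n \geq 1\) and
  \begin{equation}
    \label{eq:opt}
    \Rad_n(\F, \D) \leq \frac{1}{1-p-\epsilon} \, \Rad_m(\F, (1-p)\D + p\UU).
  \end{equation}
  For no \(p\) and \(\delta\) can the numerator \(1\) be replaced by a smaller constant independent of \(m\), even for functions with values in \([0,1]\).
\end{theorem}

This refinement is proved separately and is not needed for theorem \ref{thm:main}. As \(m\) grows, the original factor tends to \((2-p)/(1-p)^2\), that of theorem \ref{thm:main} to \(1/(1-p)^2\), and that of theorem \ref{thm:opt} to \(1/(1-p)\). At \(p = 0.5\) these are \(6\), \(4\) and \(2\).

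\section{Conclusion and Outlook}

Up to a scalar, a supervised Rademacher sum is a conditional average of a joint one. Together with the binomial tail bound, this identity proves the theorem of Zhang and LeCun for every \(p < 1\). The identity holds for each function separately, so it also applies to convex functionals other than the supremum, and may be of use for other complexity measures.

\section*{Supplemental: proof of theorem \ref{thm:main}}

We compare \(\Rad_k(\F, \D)\) with \(\Rad_m(\F, \J)\) for every fixed \(k\), and then substitute \(k = n\). The substitution uses the binomial case of Hoeffding's inequality, whose standard proof is included for completeness.

\begin{lemma}[Binomial tail bound]
  \label{lem:tail}
  For \(\epsilon > 0\), we have \(\Pr[n \leq (1-p-\epsilon)m] \leq \exp(-2m\epsilon^2)\).
\end{lemma}

\begin{proof}
  The function \(\phi(t) = \log(p + (1-p)e^{-t})\) has \(\phi(0) = 0\), \(\phi'(0) = -(1-p)\) and \(\phi'' = -\phi'(1+\phi') \leq 1/4\). For \(t > 0\), Markov's inequality applied to \(e^{-tn}\) bounds the probability by \(\exp(tm(1-p-\epsilon) + m\phi(t)) \leq \exp(m(t^2/8 - t\epsilon))\). Take \(t = 4\epsilon\).
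\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
  For \(i = 1, \dots, m\), draw points \(X_i \sim \D\) and \(X_i' \sim \UU\), signs \(\sigma_i\) and \(\sigma_i'\), and a coin \(B_i \in \{0,1\}\) with \(\Pr[B_i = 1] = 1-p\), all independently. Set
  \[
    (\eta_i, Z_i) =
    \begin{cases}
      (\sigma_i, X_i) & \text{if } B_i = 1, \\
      (\sigma_i', X_i') & \text{if } B_i = 0.
    \end{cases}
  \]
  Then \((Z_1, \dots, Z_m) \sim \J^m\), and given the points and coins, the \(\eta_i\) are independent signs.

  Fix \(1 \leq k \leq m\). Hold all the points and \(\sigma_1, \dots, \sigma_k\) fixed, and let \(\E'\) be the expectation over the coins and the remaining signs, which is a finite average. Signs have mean zero, so \(\E'[\eta_i f(Z_i)]\) equals \((1-p)\sigma_i f(X_i)\) for \(i \leq k\) and \(0\) for \(i > k\). Hence
  \begin{equation}
    \label{eq:swap}
    (1-p) \sup_{f \in \F} \sum_{i=1}^{k} \sigma_i f(X_i)
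    = \sup_{f \in \F} \E' \left[ \sum_{i=1}^{m} \eta_i f(Z_i) \right]
    \leq \E' \left[ \sup_{f \in \F} \sum_{i=1}^{m} \eta_i f(Z_i) \right].
  \end{equation}
  Taking expectation over \(\sigma_1, \dots, \sigma_k\) and then over the points gives
  \begin{equation}
    \label{eq:fixed}
    (1-p) \, k \, \Rad_k(\F, \D) \leq m \, \Rad_m(\F, \J).
  \end{equation}
  This deterministic inequality holds for every \(1 \leq k \leq m\). By lemma \ref{lem:tail}, with probability at least \(1-\delta\) we have \(n > (1-p-\epsilon)m > 0\). On that event, \(k = n\) gives inequality \ref{eq:main}.
\end{proof}

\section*{Supplemental: proof of theorem \ref{thm:opt}}

We improve the factor \((1-p)k\) in inequality \ref{eq:fixed} to \(g(k) = \E[\min(n,k)]\), bound \(g\) from below, and finish with an example. In place of lemma \ref{lem:tail} we use the bounded differences inequality \citep{M89}: if a function \(W\) of \(m\) independent variables changes by at most \(1\) when any one variable is changed, then \(\Pr[W \leq \E[W] - t] \leq \exp(-2t^2/m)\) for all \(t \geq 0\).

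\begin{proof}[Proof of theorem \ref{thm:opt}]
  Fix \(1 \leq k \leq m\) and take the same points, signs and coins, with \(n = \sum_i B_i\). Arrange the pairs \((\sigma_i, X_i)\) in a queue: first those with \(i \leq k\), in an independent uniformly random order, and then the others by increasing index. Going through the positions \(i = 1, \dots, m\), let \((\eta_i, Z_i)\) be the next pair in the queue if \(B_i = 1\), and \((\sigma_i', X_i')\) otherwise. No pair is used twice, and the assignment is independent of the values of the pairs, so the joint law of the \((\eta_i, Z_i)\) is as before. Each of the first \(k\) pairs is used with probability \(g(k)/k\). Letting \(\E'\) also average over the order, we get
  \[
    \E' \left[ \sum_{i=1}^{m} \eta_i f(Z_i) \right] = \frac{g(k)}{k} \sum_{i=1}^{k} \sigma_i f(X_i).
  \]
  Exchanging supremum and average as in inequality \ref{eq:swap} and taking expectations yields
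  \begin{equation}
    \label{eq:queue}
    g(k) \, \Rad_k(\F, \D) \leq m \, \Rad_m(\F, \J).
  \end{equation}

  Let \(k_0\) be the least integer with \(\Pr[n \leq k_0] > \delta\), so that \(\Pr[n \geq k_0] \geq 1-\delta\). The bounded differences inequality for \(W = \max(n - k_0, 0)\), viewed as a function of the coins, gives
  \[
    \delta < \Pr[W \leq 0] \leq \exp\left(-2 (\E[W])^2 / m\right).
  \]
  Thus \(\E[W] < \epsilon m\), and \(g(k_0) = (1-p)m - \E[W] > (1-p-\epsilon)m > 0\). In particular \(k_0 \geq 1\). Since \(g\) is non-decreasing, inequality \ref{eq:queue} with \(k = n\) gives inequality \ref{eq:opt} whenever \(n \geq k_0\).

  For optimality, let \(\D\) and \(\UU\) be atomless distributions on \([0,1]\), and let \(\F = \{ (1 \pm \mathbf{1}_{\{x\}})/2 : x \in [0,1] \}\). On \(k \geq 1\) distinct points, \(\sup_{f} \sum_i \eta_i f(x_i) = (1 + \sum_i \eta_i)/2\). Therefore \(\Rad_k(\F, \D) = 1/(2k)\) and \(\Rad_m(\F, \J) = 1/(2m)\). Inequality \ref{eq:opt} with a numerator \(c < 1\) would require \(c\,n/m \geq 1-p-\epsilon\). As \(m \to \infty\), we have \(\epsilon \to 0\) and \(n/m \to 1-p\) in probability, so the probability of this event tends to \(0\).
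\end{proof}

\end{document}
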